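\documentclass[12pt]{article}
\usepackage{amstext,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\def\qed{\hspace*{\fill} $\Box$\par\medskip}
\newcommand{\Obf}{\mathrm{Obf}}
\newcommand{\cP}{\mathbf{P}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\RP}{\mathbf{RP}}

\begin{document}

\title{The Complexity of Blind Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compressor is \emph{blind} if it must encode an $n$-bit string $x$ without seeing the side information $y$ that the decompressor will use. Fenner and Fortnow asked what such compressors can do. We study the polynomial-time version of their question when $y$ is a circuit that predicts each bit of $x$ from the earlier ones, so that compression with access to $y$ is easy.

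Assume that indistinguishability obfuscation and one-way functions exist. We give sources on which a compressor that sees $y$ shrinks $x$ to any desired constant fraction of its length, just by copying a substring. Yet a polynomial-size blind compressor can save $d\le n/4$ bits, with small error and efficient decompression for predictors of every polynomial size, if and only if circuit satisfiability on $d$ inputs has circuits of size polynomial in $n$. So it cannot save $n^\delta$ bits. Under the nonuniform exponential time hypothesis it cannot save $\omega(\log n)$ bits, and this is optimal. The compressor is arbitrary, but is fixed before the size of the predictor. The same bounds apply to the message length of a code that corrects noise from these sources.

The proof nests the decompressor inside its own side information. With no cryptographic assumption, it shows that a deterministic zero-error form of blind compression implies $\NP=\RP$.

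We also show, unconditionally, that the hardness needs long memory. For predictors that look back only $o(n/\log n)$ bits, randomized polynomial-time blind compression comes within any constant of a given bound on the predictor's loss per bit.
\end{abstract}

\section{Introduction}

Alice wants to send a string $x$ to Bob, who holds a related string $y$. One of the surprises of information theory is that Alice does not need to know $y$. Slepian and Wolf~\cite{SW73} showed that she can reach the conditional entropy without it, and Muchnik~\cite{Muc} proved an analogue for the conditional Kolmogorov complexity $C(x|y)$. Bauwens and Zimand~\cite{BZ} made Alice efficient. Given only a target length of $C(x|y)+O(\log^2 |x|)$, she can produce her message in probabilistic polynomial time. In all of these results Bob decodes by exhaustive search.

Fenner and Fortnow~\cite{FF} study compression functions with time bounds on both parties. They show that $\cP=\NP$ gives optimal efficient compression, and that slightly compressing all strings with short, fast programs breaks one-way functions. Their first open question asks what happens to conditional compression when the compressor has no access to $y$. We call such a compressor \emph{blind}, and we take up the question for polynomial time.

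What does blindness cost? Pseudorandom strings do not tell us, because they are hard to compress even for an Alice who sees $y$. We need pairs on which such an Alice has an easy job. The natural case is that $y$ is a \emph{model}: a circuit that gives the probability of each bit of $x$ from the bits before it, as a language model does. When both parties have the model, arithmetic coding is efficient and essentially optimal (see~\cite{TVZ,MMP}). When only Bob has it, a random hash of $x$ is about as short, but he may be unable to decode it. Could a cleverer encoding help him?

For simple sources there are efficient linear encodings. Guruswami, Nakkiran and Sudan~\cite{GNS} construct them for hidden Markov sources known to both parties. On the negative side, Yasunaga~\cite{Yas} shows that pseudorandom noise cannot be corrected efficiently, and gives an oracle relative to which a samplable source of low entropy defeats efficient syndrome decoding. We know of no earlier lower bound that holds without oracles, for arbitrary encoders, on sources that are easy to compress given $y$.

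Our main result is such a bound, assuming indistinguishability obfuscation and one-way functions. If one efficient blind compressor must serve models of every polynomial size, then saving $d$ bits is exactly as hard as solving satisfiability on $d$ variables. In this sense nothing beats hashing away a few bits and letting Bob search for them.

The argument of~\cite{FF} turns a compressor into a statistical test. That gains nothing here, since the model already is such a test. There is also a more basic difficulty. To make use of Bob, a reduction must hand him Alice's message $q(x)$. For an arbitrary $q$ the only evident way to do so is to know $x$, and then his answer is useless. Wichs~\cite{Wic} turned difficulties of this kind into barriers against black-box reductions.

We get around this by using Bob's code. Cut $x$ into $J$ blocks. In our sources one block, the \emph{window}, is random. The earlier blocks are written in $y$, and a circuit in $y$ computes the later blocks from the window. When the window is the last block, Bob completes $x$ from $q(x)$ and the first $J-1$ blocks. So Bob is himself a circuit that computes block $J$ from block $J-1$, and this is just what the side information for window $J-1$ must contain. We give that circuit to a second copy of Bob, who now completes $x$ from $J-2$ blocks. After $J$ rounds we recover $x$ from $q(x)$ and a test that recognizes $x$, and the test can hide an instance of satisfiability. Obfuscation keeps Bob from noticing that his side information was manufactured from the message.

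Several ingredients come from elsewhere. Paturi and Pudl\'ak~\cite{PP} repeatedly feed a satisfiability algorithm its own code to amplify its success probability. Obfuscation is combined with worst-case hardness in~\cite{KMNPRY,IL}. We also use the punctured programs of Sahai and Waters~\cite{SW14} and the isolation method of Valiant and Vazirani~\cite{VV}.

Our hard models remember a constant fraction of $x$. We show without assumptions that long memory is necessary: for models that look back $o(n/\log n)$ bits, blindness costs an arbitrarily small constant in the rate, even in polynomial time.

\subsection{Main Results}
\label{mainsec}

Throughout, $n=|x|$ and $J\ge2$ is a fixed power of two. A model $y$ defines a distribution $P_y$ on $n$-bit strings, and its \emph{loss} on $x$ is $L_y(x)=-\log P_y(x)$. Compressors and decompressors are polynomial-size circuits that may share random bits. A compressor \emph{saves $d$ bits} if its outputs have length at most $n-d$. For a function $d=d(n)$, we say that \emph{$d$-input SAT is easy} if for every polynomial $s$, satisfiability of circuits with $d(n)$ inputs and size $s(n)$ is decided by circuits of size polynomial in $n$. Section~\ref{prelimsec} has the full definitions.

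The first theorem determines how many bits a blind compressor can save.

\begin{theorem}\label{mainthm}
Assume that indistinguishability obfuscation and one-way functions exist. There are polynomial-time samplable sources $S_1,S_2,\ldots$ of pairs $(x,y)$ in which $y$ is a model, $x$ is drawn from $P_y$, and $L_y(x)\le\lceil n/J\rceil$. Each $x$ is computable in polynomial time from $y$ and a substring of $x$ of length at most $\lceil n/J\rceil$, whose position is given in $y$. For every integer function $d$ with $0\le d\le n/4$, the following are equivalent.
\begin{enumerate}
\item\label{satitem} $d$-input SAT is easy.
\item\label{allitem} Some blind compressor saves $d$ bits and has, for every polynomial $t$, a decompressor with error at most $2^{1-n/4}$ on every pair with $|y|\le t(n)$ and $L_y(x)\le\lceil n/J\rceil$.
\item\label{srcitem} Some blind compressor saves $d$ bits and has, for every $j$, a decompressor with error at most $1/(4J^2)$ on $S_j$.
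\end{enumerate}
\end{theorem}

\begin{corollary}\label{maincor}
Under the assumptions of Theorem~\ref{mainthm}, let $q$ be a blind compressor that saves $n^\delta$ bits for some $\delta>0$. Then there is a $j$ such that every decompressor for $q$ has error greater than $1/(4J^2)$ on $S_j$ for infinitely many $n$.

If in addition 3SAT on $v$ variables has no circuits of size $2^{o(v)}$, the same holds for every $q$ that saves $\omega(\log n)$ bits. Any $O(\log n)$ bits can be saved as in (\ref{allitem}) with no assumptions.
\end{corollary}

The sources $S_j$ differ only in the polynomial size of the model, and the hard one depends on $q$. Choosing $j$ with probability $2^{-j}$ gives a single source, with side information of unbounded length, on which no such $q$ has vanishing error with a decompressor of size polynomial in $n+|y|$. Some bound on the error is needed in (\ref{srcitem}), since omitting one of the $J$ blocks causes error at most $1/J$ on $S_j$.

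We can also read $x$ as the noise on a channel that the receiver knows. A sender who knows $y$ can efficiently transmit $n-\lceil n/J\rceil$ bits without error. A random code does almost as well with no knowledge of $y$, if decoding time is unlimited. The next theorem says that efficiently decodable codes lose this universality.

\begin{theorem}\label{channelthm}
Make the assumptions of Theorem~\ref{mainthm}. Let $E(w,\rho)$ be a polynomial-size encoder that maps a message $w$ of $d\le n$ bits and random bits $\rho$ to an $n$-bit codeword. Suppose that for every $j$ a polynomial-size circuit recovers a uniformly random $w$ from
\[ \rho,\quad E(w,\rho)\oplus x,\quad y \]
with error at most $1/(4J^2)$, where $(x,y)$ is drawn from $S_j$. Then $d$-input SAT is easy. In particular, the code cannot have positive rate.
\end{theorem}

The last theorem needs no cryptography, and its compressors are deterministic and never err. Say that $y=(u,G)$ \emph{pins} $x$ if, for some $i$, the string $u$ consists of the first $i-1$ of the $J$ blocks of $x$, and the circuit $G$ maps block $i$ of $x$ to the blocks after it and rejects every other input. Such a $y$ distinguishes $x$ from all other strings. It also makes block $i$ a short and fast program for $x$.

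\begin{theorem}\label{detthm}
Let $0<\delta<1$. Suppose there are deterministic polynomial-time algorithms $q$ and $D$ such that, for all large $n$ and all $x$ of length $n$,
\begin{enumerate}
\item $|q(x)|\le n-n^\delta$, and
\item $D(q(x),y)=x$ for every $y$ that pins $x$.
\end{enumerate}
Then $\NP=\RP$. Conversely, if $\cP=\NP$ then such algorithms exist.
\end{theorem}

These results are proved in Section~\ref{proofsec}. Section~\ref{contextsec} gives the efficient blind compressor for models with bounded context.

\section{Preliminaries}
\label{prelimsec}

Strings are binary and logarithms have base two. We write $x=x_1\cdots x_J$ for a fixed division of an $n$-bit string into blocks of length $\lfloor n/J\rfloor$ or $\lceil n/J\rceil$. Circuits and sources come in families indexed by $n$. Bounds on error and output length need only hold for all large $n$.

\begin{definition}\rm
A \emph{model} is a circuit $y$ that maps each string $u$ of length less than $n$ to a dyadic rational $y(u)\in[0,1]$, written in binary. The distribution $P_y$ generates $n$ bits in order, following the prefix $u$ by a $1$ with probability $y(u)$. The model has \emph{context} $\kappa$ if $y(u)$ depends only on $|u|$ and the last $\kappa$ bits of $u$.
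\end{definition}
We write $|y|$ for the length of the description of $y$. Given $x$ and $y$, we can compute $P_y(x)$ exactly in polynomial time.

\begin{definition}\rm
A \emph{blind compressor} is a polynomial-size circuit family $q(x,\rho)$, where $\rho$ is a uniformly random string. A \emph{decompressor} is a polynomial-size circuit family $D$. Its \emph{error} on $(x,y)$ is
\[ \Pr_\rho\,[\,D(\rho,q(x,\rho),y)\neq x\,]. \]
Its error on a source is the average of this quantity over the source.
\end{definition}
Sharing $\rho$ only strengthens the lower bounds. Unlike~\cite{FF}, we must allow some error for general models. If two strings have the same encoding, a model that gives each of them probability $1/2$ cannot tell them apart.

All cryptographic security is against polynomial-size circuits. A function is \emph{negligible} if it is $n^{-\omega(1)}$.

An \emph{indistinguishability obfuscator}~\cite{BGIRSVY} is a probabilistic polynomial-time algorithm $\Obf$ that maps $1^n$ and a circuit to a circuit computing the same function. For all polynomials $t$ and $s$ there must be a negligible $\nu$ with the following property. If $C$ and $C'$ have the same size, at most $t(n)$, and compute the same function, then no circuit of size $s(n)$ distinguishes $\Obf(1^n,C)$ from $\Obf(1^n,C')$ with advantage greater than $\nu(n)$. Jain, Lin and Sahai~\cite{JLS} construct such obfuscators from well-studied assumptions.

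One-way functions give \emph{puncturable pseudorandom functions} $F_K$ with any input and output lengths up to $n$ (see~\cite{BW,SW14}). These are computable in polynomial time from the random key $K$. From $K$ and an input $r$ one can efficiently compute a punctured key $K_r$ that evaluates $F_K$ at every input except $r$. For every $r$, the triple $(r,K_r,F_K(r))$ is computationally indistinguishable from $(r,K_r,u')$ with $u'$ uniform.

\section{Proof of the Main Results}
\label{proofsec}

We first define the sources and prove three lemmas.

Let $u$ have the length of the first $i-1$ blocks. Let $G$ be a circuit whose input has the length of block $i$ and whose output has the length of the remaining blocks. The \emph{window model} $[u,G]$ forces the first bits to be $u$, makes the bits $r$ of block $i$ uniform, and forces the remaining bits to be $G(r)$. We can build this model from $u$ and $G$ in polynomial time, in a form that displays $i$, $u$ and $G$. When $i=J$ there is no circuit $G$, and we write $[u]$.

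Fix a polynomial $t_0$ that bounds the size of the circuits, before padding and obfuscation, in the proof of Lemma~\ref{plantlem} below. Let $\Obf_j(C)$ be the obfuscation of $C$ after padding it to size $n^jt_0(n)$. The source $S_j$ is sampled as follows.
\begin{itemize}
\item Choose $i\in\{1,\ldots,J\}$, the first $i-1$ blocks $u$ and block $r$ uniformly.
\item If $i=J$, output $x=ur$ and $y=[u]$.
\item Otherwise choose a key $K$, and output $x=u\,r\,F_K(r)$ and $y=[u,\Obf_j(F_K)]$.
\end{itemize}
Given $y$, the string $x$ has distribution $P_y$ and loss $|r|\le\lceil n/J\rceil$, and it is computable from $y$ and $r$. So the sources have the properties listed at the start of Theorem~\ref{mainthm}.

For $i<J$, let $G_{K,x}$ be the circuit that outputs $x_{i+1}\cdots x_J$ on input $x_i$ and agrees with $F_K$ elsewhere. The \emph{$(i,j)$-planted model} for $x$ is
\[ [\,x_1\cdots x_{i-1},\ \Obf_j(G_{K,x})\,] \]
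with $K$ random. For $i=J$ it is $[x_1\cdots x_{J-1}]$.

\begin{lemma}\label{plantlem}
Fix $i$ and $j$. The source $S_j$ conditioned on window $i$ is computationally indistinguishable from a uniform $x$ together with its $(i,j)$-planted model.
\end{lemma}

{\bf Proof:} For $i=J$ the distributions are equal. For $i<J$, start from the source and put $u'=F_K(r)$, so that $x=uru'$.

First replace the circuit $F_K$ by one that outputs $u'$ on input $r$ and uses $K_r$ on other inputs. The function is unchanged, so the obfuscations are indistinguishable.

Next replace $u'$ by a uniform string, both in this circuit and in $x$. The pair $(x,y)$ is generated from $u$, $r$, $K_r$ and $u'$, so security of the punctured key makes this change indistinguishable. Now $x$ is uniform and independent of $K$.

Finally replace the circuit by $G_{K,x}$, which computes the same function. \qed

The following notion lets us treat compressors and channel codes together.

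\begin{definition}\rm
A \emph{view} consists of two polynomial-size circuit families. The first is randomized, and maps $x$ to a \emph{clue} $z$ and an \emph{answer} $w$ of a fixed length at most $n$. The second, $\sigma(z,w')$, outputs an $n$-bit string or $\bot$. We require that
\begin{enumerate}
\item $\sigma(z,w)=x$ always, and
\item when $x$ is uniform, the distribution of $w$ given $z$ is uniform on $V_z=\{w':\sigma(z,w')\ne\bot\}$.
\end{enumerate}
The view \emph{hides $v$ bits} if $|V_z|\ge2^v$ with probability at least $3/4$ for uniform $x$.
\end{definition}

A blind compressor gives the view with $z=(\rho,q(x,\rho))$ and $w=x$. Here $\sigma(z,w')$ is $w'$ if $(\rho,q(w',\rho))=z$, and is $\bot$ otherwise. If $q$ saves $d\ge3$ bits, then for each $\rho$ it has fewer than $2^{n-d+1}$ outputs. Those with fewer than $2^{d-3}$ preimages account for at most $2^{n-2}$ strings. So this view hides $d-3$ bits.

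The next lemma says that finding the answer from the clue and a test for the answer is as hard as satisfiability. It is important that the error bound $e$ does not depend on the test.

\begin{lemma}\label{isolem}
Fix a view that hides $v$ bits and a polynomial $s$. There is a polynomial $s'$ for which the following holds. Let $A$ be a randomized algorithm, and let $e(z,w)\ge0$ have mean at most $1/2$ for uniform $x$. Suppose that
\[ \Pr[A(z,T)\ne w]\le e(z,w) \]
whenever $w\in V_z$ and $T$ is a circuit of size at most $s'(n)$ that accepts $w$ and nothing else.

Then a randomized polynomial-time procedure, using the circuits of the view and $n+1$ calls to $A$, accepts each satisfiable circuit $\varphi$ with $v$ inputs and size $s(n)$ with probability at least $1/32$. It never accepts an unsatisfiable one.
\end{lemma}

{\bf Proof:} We may assume $e\le1$. Sample a clue $z$ from a uniform $x$. For each $m=v+1,\ldots,v+n+1$, choose a random affine map $h$ over $\mathbb F_2$ from answers to $m$-bit strings. Let $T$ accept $w'$ if $w'\in V_z$, the first $v$ bits of $h(w')$ satisfy $\varphi$, and the other bits of $h(w')$ are zero. Let $s'$ bound the size of these tests. Accept if, for some $m$, the test $T$ accepts $A(z,T)$. This can happen only if $\varphi$ is satisfiable.

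Suppose $\varphi$ has $N\ge1$ satisfying assignments and $|V_z|\ge2^v$. The value $m=1+\lceil\log(N|V_z|)\rceil$ is among those tried. For this $m$, each member of $V_z$ passes $T$ with probability $p=N/2^m$, where $1/4<p|V_z|\le1/2$. These events are pairwise independent. So each $w\in V_z$ is the only string that passes with probability at least
\[ p\,(1-p|V_z|)\ \ge\ \frac1{8|V_z|}. \]
The latter events are disjoint for different $w$. Given $z$, we therefore accept with probability at least one eighth of the average of $1-e(z,w)$ over $w\in V_z$. Since $w$ is uniform on $V_z$ given $z$, averaging over $z$ gives at least $\frac18(\frac34-\frac12)=\frac1{32}$. \qed

We now come to the nesting argument.

\begin{lemma}\label{nestlem}
Make the assumptions of Theorem~\ref{mainthm}, and fix a view that hides $v$ bits. Suppose that for every $j$ there is a polynomial-size circuit family $D_j$ with
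\[ \Pr[D_j(z,y)\ne w]\le\frac1{4J^2}, \]
where $(x,y)$ is drawn from $S_j$ and $(z,w)$ is then generated from $x$. Then $v$-input SAT is easy.
\end{lemma}

{\bf Proof:} Fix a polynomial $s$, and consider tests $T$ of size at most $s'(n)$ as in Lemma~\ref{isolem}. For $i=J,J-1,\ldots,1$ we define a constant $j_i$ and a randomized polynomial-size circuit $A_i(z,T,u)$. Its argument $u$ is a candidate for the first $i-1$ blocks.

Let $j_J=1$ and $A_J(z,T,u)=D_1(z,[u])$. For $i<J$, the circuit $A_i(z,T,u)$ works as follows.
\begin{itemize}
\item Choose a key $K$ and random bits $\alpha$ for $A_{i+1}$.
\item Build the following circuit $R(r)$, with $z,T,u,K,\alpha$ hardwired.
\begin{itemize}
\item Compute $w'=A_{i+1}(z,T,ur)$ using the random bits $\alpha$.
\item If $T$ accepts $w'$ and $\sigma(z,w')$ has the form $uru'$, output $u'$.
\item Otherwise output $F_K(r)$.
\end{itemize}
\item Output $D_{j_i}(z,[u,\Obf_{j_i}(R)])$.
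\end{itemize}
The circuit $A_{i+1}$ has already been defined and has polynomial size, so $R$ has polynomial size. We choose $j_i$ so that $n^{j_i}t_0(n)$ bounds the size of $R$. Then $A_i$ has polynomial size too. As $J$ is constant, this gives a polynomial-size $A_1$. Note that the same view is used at every level, although the models grow.

For $w\in V_z$, let $e_i(z,w)$ be the probability that $D_{j_i}(z,y)\ne w$ when $y$ is the $(i,j_i)$-planted model for $\sigma(z,w)$. The error of $D_{j_i}$ on $S_{j_i}$ conditioned on window $i$ is at most $1/(4J)$. Generating $(z,w)$ from $x$ and checking the output of $D_{j_i}$ is a polynomial-size test. So by Lemma~\ref{plantlem}, for uniform $x$,
\begin{equation}\label{meaneq}
\mathbb E[e_i(z,w)]\le\frac1{4J}+o(1).
\end{equation}

Now fix $z$, an answer $w\in V_z$, and a test $T$ that accepts only $w$. Put $x=\sigma(z,w)$ and
\[ f_i=\Pr[A_i(z,T,x_1\cdots x_{i-1})\ne w]. \]
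By definition $f_J=e_J(z,w)$. We claim that for $i<J$,
\begin{equation}\label{stepeq}
f_i\le f_{i+1}+e_i(z,w)+\nu(n),
\end{equation}
where $\nu$ is negligible and does not depend on $z$, $w$ or $T$.

Let $u=x_1\cdots x_{i-1}$. With probability $1-f_{i+1}$, the bits $\alpha$ make $A_{i+1}(z,T,ux_i)$ output $w$. Fix such an $\alpha$ and any $K$, and consider $R(r)$.

{\bf Case 1: }$r=x_i$.

Here $w'=w$, which passes $T$, and $\sigma(z,w')=x$. So $R(r)=x_{i+1}\cdots x_J$.

{\bf Case 2: }$r\ne x_i$.

If $w'$ passes $T$ then $w'=w$, and $\sigma(z,w')=x$ does not begin with $ur$. So $R(r)=F_K(r)$, whatever $A_{i+1}$ does on this input.

Thus $R$ and $G_{K,x}$ compute the same function, and $\Obf_{j_i}$ pads them to the same size. The test that takes a circuit $G$ and checks whether $D_{j_i}(z,[u,G])=w$ has size bounded by a fixed polynomial. So it distinguishes the two obfuscations with advantage at most some negligible $\nu(n)$ that depends only on these size bounds. The key $K$ is independent of $\alpha$. Averaging over $K$, we see that $A_i$ fails for this $\alpha$ with probability at most $e_i(z,w)+\nu(n)$. This proves~(\ref{stepeq}).

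It follows that $f_1\le e(z,w)$, where $e=e_1+\cdots+e_J+J\nu$ does not depend on $T$. By~(\ref{meaneq}), the mean of $e$ is at most $1/4+o(1)$. Apply Lemma~\ref{isolem} to $A_1$ with empty $u$. We get a randomized polynomial-size circuit for satisfiability with one-sided error. Repeat it until its error is below the reciprocal of the number of instances, and fix random bits that work for all of them. \qed

\medskip

{\bf Proof of Theorem~\ref{mainthm}}:

(\ref{satitem}) implies (\ref{allitem}). Write $x=x'x''$ with $|x''|=d$. Let $\rho$ be a random $(n-d)\times d$ matrix $H$ over $\mathbb F_2$, and let $q(x,H)=x'\oplus Hx''$. The strings with encoding $c$ are the concatenations $(c\oplus Ha)\,a$ for $a\in\{0,1\}^d$. A polynomial-size circuit with input $a$ can check whether this string has loss at most $\lceil n/J\rceil$. The decompressor finds such an $a$ one bit at a time using (\ref{satitem}), and outputs the corresponding string.

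At most $2^{\lceil n/J\rceil}$ strings have loss this small. Each one other than $x$ has the same encoding as $x$ with probability at most $2^{d-n}$. So the error is at most $2^{\lceil n/J\rceil+d-n}\le2^{1-n/4}$. This step uses no cryptographic assumption.

(\ref{allitem}) implies (\ref{srcitem}). The pairs of $S_j$ have polynomial length and loss at most $\lceil n/J\rceil$.

(\ref{srcitem}) implies (\ref{satitem}). The view given by the compressor hides $\max(d-3,0)$ bits. Apply Lemma~\ref{nestlem}, and try all values of the at most three remaining inputs. \qed

\medskip

{\bf Proof of Corollary~\ref{maincor}}:

A compressor that saves some number of bits also saves any smaller number, so we may assume that $q$ saves $d\le n/4$ bits. If there is no $j$ as claimed, then $d$-input SAT is easy by Theorem~\ref{mainthm}.

If $d=n^{\Omega(1)}$, then $\NP$ has polynomial-size circuits, which contradicts the existence of one-way functions.

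Suppose $d=\omega(\log n)$. Given $v$, take the least $n$ with $d(n)\ge v$. Then $n\ge v$, and $\log n=o(v)$ because $d(n-1)<v$. A 3CNF formula on $v$ variables has $O(n^3)$ distinct clauses. So 3SAT has circuits of size $n^{O(1)}=2^{o(v)}$.

Finally, $O(\log n)$-input SAT is easy by exhaustive search, which gives (\ref{allitem}). \qed

\medskip

{\bf Proof of Theorem~\ref{channelthm}}:

Given $x$, choose $w$ and $\rho$ uniformly and let $z=(\rho,c)$, where $c=E(w,\rho)\oplus x$. Put $\sigma(z,w')=E(w',\rho)\oplus c$. Then $\sigma(z,w)=x$ and $V_z=\{0,1\}^d$. When $x$ is uniform, $w$ is independent of $z$. So this is a view that hides $d$ bits, and Lemma~\ref{nestlem} applies. As above, $d=\Omega(n)$ would contradict the existence of one-way functions. \qed

A sender who knows $y$ can put zeros in the window and the message everywhere else. The receiver reads the noise in the window, computes the rest of the noise, and removes it. This justifies the remark before Theorem~\ref{channelthm}.

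\bigskip

{\bf Proof of Theorem~\ref{detthm}}:

Use the view given by $q$, with $z=q(x)$ and $w=x$. We repeat the nesting argument without obfuscation. Let $A_{J+1}(z,T,u)=u$. For $i\le J$, let $A_i(z,T,u)=D(z,(u,R))$, where $R(r)$ works as follows.
\begin{itemize}
\item Compute $x'=A_{i+1}(z,T,ur)$.
\item If $T$ accepts $x'$ and $x'$ has the form $uru'$, output $u'$. Otherwise reject.
\end{itemize}
If $A_{i+1}$ runs in polynomial time, we can construct the circuit $R$ in polynomial time. So $A_1$ runs in polynomial time.

Suppose $T$ accepts only $x$ and $q(x)=z$. We show by downward induction that $A_i(z,T,x_1\cdots x_{i-1})=x$. This is clear for $i=J+1$. If it holds for $i+1$, then $R(x_i)=x_{i+1}\cdots x_J$, and $R$ rejects all other inputs because only $x$ passes $T$. So $(x_1\cdots x_{i-1},R)$ pins $x$, and $D$ outputs $x$.

Given a circuit $\varphi$ with $v$ inputs, choose a polynomially larger $n$ with $n\ge|\varphi|$ and $n^\delta\ge v+3$. The view hides $v$ bits, and Lemma~\ref{isolem} applies with $e=0$. All the algorithms are uniform, so $\NP=\RP$.

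If $\cP=\NP$, let $q(x)$ be empty. The decompressor finds the one input $r$ that $G$ does not reject and outputs $u\,r\,G(r)$. \qed

\section{Blind Compression with Bounded Context}
\label{contextsec}

The window models make bits depend on a long stretch of the past. In this section we show that blind compression becomes efficient once the context is shorter than $n$ by a logarithmic factor. The model is otherwise arbitrary, the guarantee is for individual strings, and no randomness is shared.

\begin{theorem}\label{contextthm}
For all rationals $\epsilon,\gamma\in(0,1)$ there are a constant $c$, a randomized polynomial-time algorithm $q$ and a deterministic polynomial-time algorithm $D$ such that, for all large $n$ and all $x$ of length $n$,
\begin{enumerate}
\item $|q(x)|\le(\epsilon+\gamma)n$, and
\item $\Pr[D(q(x),y)=x]\ge1-1/n$ for every model $y$ with context at most $n/(c\log n)$ and $L_y(x)\le\epsilon n$.
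\end{enumerate}
\end{theorem}

As in~\cite{GNS}, we write segments of $x$ as rows and decode one column at a time. Their compressor uses its knowledge of the source to decide how many bits to spend on each column. Ours shifts the rows at random, so that the same number suffices for every column. Staggering is used for a similar purpose in universal polar codes~\cite{HU}. The running time in~\cite{GNS} is polynomial in the number of states of the source, which here may be $2^{n/(c\log n)}$. On the other hand, they allow hidden states, and the degree of their polynomial does not grow as $\gamma$ shrinks.

\medskip

{\bf Proof:} Let $\beta\le\gamma/10$ be a power of $1/2$, and set
\[ B=\log(2/\beta),\qquad b=16B^2/\beta^4,\qquad c=2b/\beta, \]
\[ m=\lceil b\log n\rceil,\qquad \ell=\lceil n/m\rceil,\qquad \kappa=\lfloor\beta n/m\rfloor. \]
For large $n$ the model has context at most $\kappa$. Let $N$ be the power of two with $\ell/\beta\le N<2\ell/\beta$, and let $M=\lceil(\epsilon+3\beta)n/N\rceil$. Note that $\beta m/4\le n/N\le\beta m$.

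The compressor works as follows.
\begin{itemize}
\item Cut $x$ into $m$ segments of nearly equal length, each at most $\ell$. For each segment after the first, output the $\kappa$ bits that precede it.
\item For each segment $g$, choose an independent uniform delay $a_g\in\{0,\ldots,N-1\}$. Put its $k$th bit in row $g$ and column $a_g+k$ of an $m\times(N+\ell)$ array. Fill unused entries with zeros.
\item Choose a random matrix $H$ over $\mathbb F_2$ with $m$ columns and $M+\lceil2\log n\rceil$ rows. Output $n$, the delays, $H$, and the product of $H$ with each column of the array.
\end{itemize}

The first step outputs at most $\beta n$ bits. Writing $n$, the delays and $H$ takes $O(\log^2n)$ bits. The number of columns is at most $(1+\beta)N$, and also at most $6n/(\beta m)$. So the products take at most
\[ (1+\beta)(\epsilon+3\beta)n+\frac{6n}{\beta m}(2\log n+2)\ \le\ (\epsilon+8\beta)n \]
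bits. The total is at most $(\epsilon+10\beta)n\le(\epsilon+\gamma)n$.

If the model gives probability $p$ to a value of the next bit, define the \emph{cost} of that value to be $-\log((1-\beta)p+\beta/2)$. It lies in $[0,B]$ and is at most $-\log p+2\beta$. So the bits of $x$ have total cost at most $(\epsilon+2\beta)n$. The cost of a column is the sum of the costs of its used entries.

The decompressor recovers the columns from left to right. When it reaches a column, it knows the earlier bits of every segment and the $\kappa$ bits before each segment. So it can evaluate the model at every used entry of the column. It tries all ways of filling these entries, of which there are at most $2^m=n^{O(1)}$. It takes the first one that has cost at most $M$ and the correct product with $H$. The test on the cost is an exact comparison of dyadic rationals.

Fix a column. Each bit of $x$ lands in it with probability at most $1/N$. Its true cost is therefore a sum of $m$ independent variables in $[0,B]$, one for each delay, and has mean at most $(\epsilon+2\beta)n/N$. By Hoeffding's inequality, this cost exceeds $M$ with probability at most
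\[ \exp\left(-\frac{2(\beta n/N)^2}{mB^2}\right)\le\exp\left(-\frac{\beta^4m}{8B^2}\right)\le n^{-2}. \]

Now fix the delays, and compute costs using the true earlier columns. The numbers $2^{-\text{cost}}$ sum to one over the fillings of our column, so at most $2^M$ fillings have cost at most $M$. This set does not depend on $H$. Hence the probability that a wrong filling in it has the same product as the true one is at most $n^{-2}$.

If neither event occurs in any column, then by induction every column is decoded correctly. There are at most $n/2$ columns for large $n$, so the error is at most $1/n$. \qed

\section{Future Directions}

Our lower bound runs one compressor against models of several polynomial sizes. Is there a single source, with models of one fixed polynomial size, that provably defeats every blind compressor under standard assumptions? The proof here says nothing about a compressor that may depend on the size of the model.

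Each level of nesting increases the circuit size polynomially, so we can afford only a constant number of blocks. Does Theorem~\ref{mainthm} remain true for models with loss $n^\delta$? Can obfuscation be replaced by a weaker assumption?

Blind compression is efficient for context $o(n/\log n)$ and, under our assumptions, hard for context $n$. Where between these does the change occur?

Finally, Bob could be allowed to talk back. For our sources he need only name the window. How much feedback does an arbitrary model require if both parties are to be efficient?

\begin{thebibliography}{KMN{$^+$}14}

\bibitem[BGI{$^+$}12]{BGIRSVY}
B.~Barak, O.~Goldreich, R.~Impagliazzo, S.~Rudich, A.~Sahai, S.~Vadhan, and K.~Yang.
On the (im)possibility of obfuscating programs.
\emph{Journal of the ACM}, 59(2), 2012.

\bibitem[BW13]{BW}
D.~Boneh and B.~Waters.
Constrained pseudorandom functions and their applications.
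In \emph{ASIACRYPT}, 2013.

\bibitem[BZ19]{BZ}
B.~Bauwens and M.~Zimand.
Universal almost optimal compression and Slepian-Wolf coding in probabilistic polynomial time.
arXiv:1911.04268, 2019.

\bibitem[FF17]{FF}
S.~Fenner and L.~Fortnow.
Compression complexity.
arXiv preprint, February 2017.

\bibitem[GNS18]{GNS}
V.~Guruswami, P.~Nakkiran, and M.~Sudan.
Algorithmic polarization for hidden Markov models.
arXiv:1810.01969, 2018.

\bibitem[HU14]{HU}
S.~H. Hassani and R.~Urbanke.
Universal polar codes.
In \emph{ISIT}, 2014.

\bibitem[IL25]{IL}
R.~Ilango and A.~Lombardi.
Cryptography meets worst-case complexity: Optimal security and more from iO and worst-case assumptions.
In \emph{FOCS}, 2025.

\bibitem[JLS21]{JLS}
A.~Jain, H.~Lin, and A.~Sahai.
Indistinguishability obfuscation from well-founded assumptions.
In \emph{STOC}, 2021.

\bibitem[KMN{$^+$}14]{KMNPRY}
I.~Komargodski, T.~Moran, M.~Naor, R.~Pass, A.~Rosen, and E.~Yogev.
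One-way functions and (im)perfect obfuscation.
In \emph{FOCS}, 2014.

\bibitem[MMP26]{MMP}
N.~Mazor, A.~Morgan, and R.~Pass.
Language modeling is monotone compression.
arXiv:2610.11031, 2026.

\bibitem[Muc02]{Muc}
An.~A. Muchnik.
Conditional complexity and codes.
\emph{Theoretical Computer Science}, 271:97--109, 2002.

\bibitem[PP10]{PP}
R.~Paturi and P.~Pudl\'ak.
On the complexity of circuit satisfiability.
In \emph{STOC}, 2010.

\bibitem[SW73]{SW73}
D.~Slepian and J.~K. Wolf.
Noiseless coding of correlated information sources.
\emph{IEEE Transactions on Information Theory}, 19(4):471--480, 1973.

\bibitem[SW14]{SW14}
A.~Sahai and B.~Waters.
How to use indistinguishability obfuscation: Deniable encryption, and more.
In \emph{STOC}, 2014.

\bibitem[TVZ05]{TVZ}
L.~Trevisan, S.~Vadhan, and D.~Zuckerman.
Compression of samplable sources.
\emph{Computational Complexity}, 14(3):186--227, 2005.

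\bibitem[VV86]{VV}
L.~G. Valiant and V.~V. Vazirani.
NP is as easy as detecting unique solutions.
\emph{Theoretical Computer Science}, 47:85--93, 1986.

\bibitem[Wic13]{Wic}
D.~Wichs.
Barriers in cryptography with weak, correlated and leaky sources.
In \emph{ITCS}, 2013.

\bibitem[Yas14]{Yas}
K.~Yasunaga.
Correction of samplable additive errors.
In \emph{ISIT}, 2014.

\end{thebibliography}

\end{document}
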